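# Limits of Tuning for Constrained Minimum Density Power Divergence Estimation in Contaminated Panel Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Inequality constrained minimum density power divergence estimation has been proposed for panel counts from two Poisson processes with a shared exponential frailty. We determine how far its robustness can be improved by tuning, and how far by changing its weight function. Suppose that $m$ subjects are observed over $k$ roughly equal intervals, with $\mu\ge1$ events per subject on average and the other parameters in a compact set. A fraction $\epsilon$ of the subjects is arbitrarily contaminated. For a loss comparable to total variation distance, the minimax risk has order $\epsilon+m^{-1/2}$, uniformly in $k$ and $\mu$.

We find an explicit factor $\Lambda(k,\mu)$ that no tuning rule can remove. When $\Lambda$ is large and $m\gg k\mu/\epsilon^2$, a single contaminating distribution forces an error of order at least $\min(\epsilon\Lambda,1)$ on every stationary point, for all tuning parameters at once. The factor has order $\log\mu/\log\log\mu$ for fixed $k$, order $\mu^{\alpha(1-\alpha)}$ for $k\asymp\mu^\alpha$ with $0<\alpha\le1/2$, and order $\min(k,\mu)^{1/2}$ for $k\ge\sqrt\mu$. Replacing the power weight by any positive, continuous, nondecreasing function of the model probability still leaves a factor $\min(k,\mu)^{1/2}$. When $\epsilon$ times the factor is small, each lower bound is attained by a local minimizer whose weight is chosen using $\mu$.

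**Highlights**

- Gives finite-sample lower bounds that cover every data-driven tuning rule.
- Identifies the best tuning parameter and its error for small contamination.
- Shows that capping the weight gains an unbounded factor when $k\ll\sqrt\mu$.
- Shows that all monotone density weights miss the minimax rate when $k$ and $\mu$ are large.

## 1. Introduction

Recurrent events are often recorded only through their totals between scheduled visits. Such panel counts vary widely from subject to subject, and this variation is commonly modelled by a latent frailty [1]. Some records are also wrong. A subject who never reports appears to have no events, and a duplicated file produces far too many. An estimator should tolerate a small fraction of such subjects.

Goswami and Mondal [2] addressed this problem with the minimum density power divergence estimator (MDPDE) of Basu et al. [3], restricted by inequalities between the parameters of two event types. The MDPDE weights the score of each subject by the $\gamma$th power of its model probability. They studied its large-sample behaviour and selected $\gamma$ by generalized score matching, building on Sugasawa and Yonekura [4]. They reported an improvement over the rule of Warwick and Jones [5], as iterated by Basak et al. [6]. This raises the question of how much a still better rule, or a better weight, could achieve.

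The existing theory of divergence estimators mainly concerns influence functions and breakdown points. Hore and Ghosh [7] studied influence functions for discretely observed processes. Breakdown bounds were obtained by Roy et al. [8] and Jana et al. [9]. Recently, Roy et al. [10] optimized variance subject to a breakdown constraint over a large divergence family. Purkayastha and Basu [11] replaced the power by other weights, including a saturating one, and Ghosh et al. [12] applied the divergence to low-dimensional components. To our knowledge, the contamination error of the best-tuned estimator has not been compared with the minimax error in a frailty model.

Comparisons of this kind are familiar in other models under Huber's contamination [13]. For a $d$-dimensional normal mean, the coordinatewise and geometric medians can lose a factor $\sqrt d$; see Chen et al. [14] and Lai et al. [15]. Qiao and Valiant [16] showed that the contamination error for batches of $n$ categorical observations has order $\epsilon/\sqrt n$, and a subject in our model resembles a batch of random size. The sensitivity of divergence methods to inliers is also well known; see Lindsay [17]. Our benchmark uses the minimum distance method of Donoho and Liu [18].

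In this work the identifiable parameter always has dimension four, yet the loss relative to the minimax rate is unbounded. The cause is the frailty. It makes the empty record the most probable one, however large the mean count is. A large $\gamma$ therefore gives excessive weight to false zeros, while a small $\gamma$ fails to discount very active subjects. We find the exact order of the best compromise, and show that the data cannot be used to escape it. We then solve the same problem over all monotone weights.

Section 2 describes the model, and Section 3 the estimators. Section 4 gives the minimax benchmark and the result for general weights. Section 5 treats the tuning parameter, and Section 6 compares the rates. All proofs are in the appendices.

## 2. Model Description

We use the model of [2], with inspection times $0<\tau_0<\dots<\tau_k$ and $k\ge2$. Each subject has an exponential frailty $Z$ with rate $\zeta$. Given $Z$, events of types $j=1,2$ follow independent Poisson processes with mean functions $Za_jt^{b_j}$. The record of a subject is $x=(x_{jl})$, where $x_{jl}$ counts the type $j$ events in $(\tau_{l-1},\tau_l]$. Write $N=N(x)$ for the total count and $N_1=N_1(x)$ for the type 1 total.

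Multiplying $\zeta,a_1,a_2$ by a common constant leaves the law of $x$ unchanged. We therefore set $A_j=a_j(\tau_k^{b_j}-\tau_0^{b_j})$ and use the parameters

$$\lambda=\frac{A_1+A_2}{\zeta},\qquad \pi=\frac{A_1}{A_1+A_2},\qquad \eta=(\pi,b_1,b_2),\qquad \theta=(\lambda,\eta).$$

Integrating out the frailty gives

$$f_\theta(x)=\frac1{1+\lambda}\Big(\frac{\lambda}{1+\lambda}\Big)^{N}M_\eta(x),\qquad M_\eta(x)=N!\prod_{j,l}\frac{p_{jl}(\eta)^{x_{jl}}}{x_{jl}!},\tag{1}$$

where, with $\pi_1=\pi$ and $\pi_2=1-\pi$,

$$p_{jl}(\eta)=\pi_j\int_{\tau_{l-1}}^{\tau_l}t^{b_j-1}dt\Big/\int_{\tau_0}^{\tau_k}t^{b_j-1}dt .$$

Thus $N$ is geometric with mean $\lambda$, and $x$ is multinomial given $N$. Let $\Theta$ be the subset of $(0,\infty)\times(0,1)\times(0,\infty)^2$ defined by the restrictions $a_1\ge a_2$ and $b_1\ge b_2$ of [2]. Changing $\lambda$ or increasing $\pi$ preserves both restrictions.

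The true parameter is $\theta_0=(\mu,\eta_0)\in\Theta$. We write $\pi_0$ for the first coordinate of $\eta_0$, and $f_0=f_{\theta_0}$. We observe $m$ independent records from

$$g=(1-\epsilon)f_0+\epsilon Q,\qquad 0<\epsilon\le\tfrac12,$$

where $Q$ is an arbitrary distribution on records. Their empirical mass function is $\hat g$. The error of an estimate $\theta$ is measured by

$$\rho(\theta)=\max\Big(\frac\lambda\mu,\frac\mu\lambda\Big)-1+\sqrt\mu\,\|\eta-\eta_0\|.\tag{2}$$

The factor $\sqrt\mu$ reflects the information in the $\mu$ events of a typical subject. Lemma 4 shows that, for $\eta$ in a compact set, $\min(\rho(\theta),1)$ is comparable to the total variation distance between $f_\theta$ and $f_0$.

## 3. Density-Weighted Estimators

Let $\mathcal W$ be the class of continuous nondecreasing functions $w:(0,1]\to(0,\infty)$. For $w\in\mathcal W$, put $W(t)=\int_1^t w(s)s^{-1}ds$ and

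$$\Phi_w(\theta)=\sum_x\Big\{\int_0^{f_\theta(x)}w(t)\,dt-\hat g(x)W(f_\theta(x))\Big\}.\tag{3}$$

This is the objective of the Bregman divergence whose generator has second derivative $w(t)/t$; compare [11]. The weight $w(t)=t^\gamma$ gives the MDPDE, and $\gamma=0$ gives maximum likelihood. Multiplying $w$ by a positive constant does not change the estimator.

The gradient of (3) is $\sum_x w(f_\theta)\,\nabla\log f_\theta\,(f_\theta-\hat g)$. We call $\theta$ a *stationary point* for $w$ if

$$\sum_x w(f_\theta)\Big(1-\frac N\lambda\Big)(\hat g-f_\theta)=0,\qquad \sum_x w(f_\theta)(N_1-\pi N)(\hat g-f_\theta)\le0 .\tag{4}$$

These conditions say that $\partial_\lambda\Phi_w=0$ and $\partial_\pi\Phi_w\ge0$. They hold at every global minimizer, local minimizer and Karush–Kuhn–Tucker point, with or without the restrictions. Our lower bounds use only (4), so they hold even if $b_1$ and $b_2$ are known.

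## 4. Limits of Restricted Estimation

We assume the following conditions throughout.

**(R1)** The endpoints $\tau_0>0$ and $\tau_k$ are fixed, and $1/(\kappa k)\le\tau_l-\tau_{l-1}\le\kappa/k$ for a fixed $\kappa$.

**(R2)** We have $\mu\ge1$ and $\eta_0\in\mathcal E$, where $\mathcal E\subset(0,1)\times(0,\infty)^2$ is a fixed compact set on which the restrictions hold. They may hold with equality.

Positive constants $c$ and $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\tau_0,\tau_k,\kappa$ and $\mathcal E$. They may change between occurrences. Put

$$D=\min(k,\mu),\qquad \nu=k-\tfrac12,\qquad \xi=\frac1\epsilon\sqrt{\frac{k\mu}{m}} .$$

### 4.1. The Minimax Benchmark

Collapse each record to $Y\in\mathbb R^4$, the counts of each type before and after $\tau_{\lfloor k/2\rfloor}$. Let $\|f-f'\|_*$ be the largest difference between the probabilities that $f$ and $f'$ assign to a halfspace in $Y$. Let $\hat\theta$ minimize $\|\hat g-f_\theta\|_*$ over $[1,\infty)\times\mathcal E$, to within $m^{-1/2}$. This estimator obeys the restrictions and uses neither $\mu$ nor $\epsilon$.

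**Theorem 1.** *Assume (R1) and (R2).*

**a)** *For every $Q$, we have $\mathbb E\min(\rho(\hat\theta),1)\le C(\epsilon+m^{-1/2})$.*

**b)** *For every estimator $\tilde\theta$, every $\mu_0\ge1$ and every $\eta_0\in\mathcal E$, the supremum of $\mathbb E\min(\rho(\tilde\theta),1)$ over $\mu\in[\mu_0,2\mu_0]$ and $Q$ is at least $c(\epsilon+m^{-1/2})$.*

PROOF. See Appendix B.

### 4.2. The Best Monotone Weight

**Theorem 2.** *Assume (R1) and (R2).*

**a)** *Suppose $D\ge C$. There is a distribution $Q$, depending only on $\theta_0$ and the inspection times, with the following property. With probability at least $1-C\xi$, every stationary point $\theta$ of every $w\in\mathcal W$ satisfies*
$$\rho(\theta)\ge c\,\epsilon\sqrt D .$$

**b)** *There is a weight $w\in\mathcal W$, chosen using $k$ and $\mu$, with the following property. If $\epsilon\sqrt D\le c$, then for every $Q$, with probability at least $1-C/(\epsilon\sqrt m)$, the objective $\Phi_w$ has a local minimizer on $\Theta$ with $\rho\le C\epsilon\sqrt D$. For $k\le\mu$ one may take the capped power $w(t)=\min\{1,(t/t_0)^{1/(2k-1)}\}$, with $t_0$ given in (E.1).*

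PROOF. See Appendices C and E.

The event in part a) is the same for all weights. The bound therefore holds when $w$ is chosen after seeing the data, even with knowledge of $\theta_0$ and $Q$.

## 5. Optimal Tuning Parameter

Power weights can lose much more than $\sqrt D$. Define

$$\Lambda=\Lambda(k,\mu)=\begin{cases}k^{\,1-\log k/\log\mu}\,\dfrac{\log\mu}{\log(k\log\mu)},&\mu\ge4k^2,\\[2mm] \sqrt D,&\mu<4k^2.\end{cases}\tag{5}$$

When $\mu\ge4k^2$, let $\gamma_*$ be the unique positive root of

$$\gamma\,\mu^{\nu\gamma}=1 .\tag{6}$$

When $k\le\mu<4k^2$, let $\gamma_*=1/(2k-1)$. When $\mu<k$, let $\gamma_*=C_0/\{\mu\log(1+\nu/\mu)\}$, where $C_0$ is the constant in Lemma 2.

**Theorem 3.** *Assume (R1) and (R2), and consider the weights $w(t)=t^\gamma$.*

**a)** *Suppose $\Lambda\ge C$. There is a distribution $Q$, depending only on $\theta_0$ and the inspection times, with the following property. With probability at least $1-C\xi$, for all $\gamma\ge0$ simultaneously, every stationary point satisfies*
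$$\rho(\theta)\ge c\min(\epsilon\Lambda,1).$$
*When $\mu\ge4k^2$, the distribution $Q$ has only two atoms.*

**b)** *If $\epsilon\Lambda\le c$, then for every $Q$, with probability at least $1-C/(\epsilon\sqrt m)$, the objective with $\gamma=\gamma_*$ has a local minimizer on $\Theta$ with $\rho\le C\epsilon\Lambda$.*

**c)** *Suppose $\mu\ge Ck$ and $Q$ is the point mass at the empty record. With probability at least $1-C\xi$, for all $\gamma\ge1/(2k-1)$, every stationary point satisfies $\rho(\theta)\ge c\min(\epsilon\sqrt{\mu/k},1)$.*

PROOF. See Appendices D and E.

Equation (6) has a simple interpretation. Put $\beta=\nu\gamma\le1/2$. An empty record receives about $(\mu/k)^\beta$ times the weight of a typical one. A record with about $\mu/\gamma$ events and slightly too many of type 1 has a weighted score of order $\gamma^{\beta-1}$. The root of (6) balances these two effects. Part a) shows that a mixture of two such records also defeats rules that adapt $\gamma$ to the sample, including those of [2, 4, 5, 6].

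## 6. Comparison of the Rates

Table 1 lists the factor multiplying $\epsilon$ as $\mu\to\infty$, when $m\gg k\mu/\epsilon^2$ and $\epsilon$ times the factor is small.

**Table 1.** Order of the contamination error divided by $\epsilon$.

| Number of intervals | Best power weight | Best weight in $\mathcal W$ | Minimax |
|---|---|---|---|
| $k$ fixed | $\log\mu/\log\log\mu$ | $O(1)$ | $1$ |
| $k\asymp\mu^\alpha$, fixed $0<\alpha<1/2$ | $\mu^{\alpha(1-\alpha)}$ | $\mu^{\alpha/2}$ | $1$ |
| $\sqrt\mu\le k\le\mu$ | $\sqrt k$ | $\sqrt k$ | $1$ |
| $k\ge\mu$ | $\sqrt\mu$ | $\sqrt\mu$ | $1$ |

For example, take the three intervals used in the simulations of [2]. Let $\mu\to\infty$, $\epsilon=\log\log\mu/\log\mu$ and $m\epsilon^2/\mu\to\infty$. The contaminated fraction vanishes, and $\rho(\hat\theta)\to0$ in probability. Under the contamination of Theorem 3(a), however, the error of the restricted MDPDE stays bounded away from zero for every tuning rule. The numerical search in [2] uses $\gamma\ge0.2=1/(2k-1)$. For that range, Theorem 3(c) shows that a fraction $\epsilon=\mu^{-1/2}$ of false zeros has the same effect, provided $m/\mu^2\to\infty$.

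## 7. Conclusion

In the exponential frailty model, tuning can reduce the contamination error of the restricted MDPDE to order $\epsilon\Lambda$ and no further, as long as this quantity is small. Other monotone weights reduce it to order $\epsilon\sqrt{\min(k,\mu)}$. When both $k$ and $\mu$ are large, reaching the minimax order $\epsilon$ requires a different kind of estimator.

The attainment results for weights concern local minimizers and use the true $\mu$. We have not optimized the constants, so the results do not assess simulations with small mean counts. Non-monotone weights, normalized divergences and the composite divergences of [12] lie outside (3), and their rates in this model remain to be determined.

## Appendix A. Preliminary Results

Fix a compact box $\mathcal E'\subset(0,1)\times(0,\infty)^2$ and a constant $\Delta_0\in(0,1)$ such that $\mathcal E'$ contains every point within distance $\Delta_0$ of $\mathcal E$. Index the $2k$ cells by $i$. By (R1), uniformly on $\mathcal E'$,

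$$p_i(\eta)\asymp1/k,\qquad\|\nabla\log p_i(\eta)\|\lesssim1.\tag{A.1}$$

We use two standard inequalities for the empirical measure $P_m$ of $m$ independent draws from $P$.

**(M1)** If a class of sets $\mathcal A$ has VC dimension at most $d$, then $\mathbb E\sup_{A\in\mathcal A}|(P_m-P)(\varphi1_A)|\lesssim\sqrt{d/m}\,\|\varphi\|_{L_2(P)}$. See [19, Theorems 2.6.4 and 2.14.1].

**(M2)** If $\psi_0=0$ and $|\psi_v(x)-\psi_{v'}(x)|\le\Gamma\|v-v'\|$ for $v,v'$ in the ball of radius $r$ about $0\in\mathbb R^4$, then $\mathbb E\sup_v|(P_m-P)\psi_v|\lesssim\Gamma r/\sqrt m$. See [19, Theorems 2.7.11 and 2.14.2].

A *level set* of $f_\theta$ is a set $\{x:f_\theta(x)>t\}$ with $t\ge0$. Each is the positivity set of a linear combination of $1$, the $x_i$ and $\log(N!/\prod x_i!)$. Hence the level sets of all the $f_\theta$ together have VC dimension at most $2k+2$.

Using the latent mixture labels, write $\hat g=\hat g_c+\hat g_o$, where the clean and outlying parts have means $(1-\epsilon)f_0$ and $\epsilon Q$. We apply (M1) to $\hat g_c$ by multiplying $\varphi$ by the indicator of the clean label. For an atom $y$ of $Q$, Chebyshev's inequality gives

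$$P\{|\hat g_o(y)-\epsilon Q(y)|>\epsilon Q(y)/2\}\le4/\{m\epsilon Q(y)\}.\tag{A.2}$$

### A.1. Multinomial probabilities

Define the increasing concave function

$$h(t)=\int_0^t\log(1+\nu/s)\,ds=t\log(1+\nu/t)+\nu\log(1+t/\nu).$$

Since $3k/4\le\nu\le k$,

$$h(t)=t\log(k/t)+O(t)\quad(0<t\le k),\qquad h(t)=\nu\log(1+t/k)+O(k)\quad(t\ge0).\tag{A.3}$$

For a record $x$ with total $n$, put $T_\eta(x)=\sum_i(\sqrt{x_i}-\sqrt{np_i})^2\le2n$ and

$$R_\eta(x)=\begin{cases}\sum_ix_i(x_i-1),&n<k,\\ \sum_i(x_i-np_i)^2/(np_i),&n\ge k.\end{cases}$$

**Lemma 1.** *There is a constant $C_1$ such that, for $\eta\in\mathcal E'$ and $N(x)=n$,*

$$-C_1(n\wedge k)-R_\eta(x)\le\log M_\eta(x)+h(n)\le C_1(n\wedge k)-T_\eta(x)/2 .$$

*Proof.* The case $n=0$ is trivial. For $1\le n<k$, (A.1) and (A.3) give $\log M_\eta=-h(n)+O(n)-\sum\log x_i!$. Both bounds follow from $0\le\log x_i!\le x_i(x_i-1)$ and $T_\eta\le2n$.

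Let $n\ge k$, and put $\sigma(j)=\log(j!\,e^jj^{-j})$ with $\sigma(0)=0$. Stirling's bounds give $0\le\sigma(j)-\frac12\log(1+j)\le1$. We have

$$\log M_\eta=\sigma(n)-\sum_i\sigma(x_i)-\sum_ix_i\log\frac{x_i}{np_i}.$$

The last sum lies between $T_\eta$ and $R_\eta$, by the usual comparison of the Hellinger, Kullback–Leibler and chi-square divergences. Jensen's inequality gives $\sum\sigma(x_i)\le k\log(n/k)+Ck$. Together with $\sigma(n)\ge\frac12\log(n/k)$ and (A.3), this proves the lower bound.

For the upper bound, let $z_i=|\sqrt{x_i}-\sqrt{np_i}|$. Then $\sqrt{np_i}\le\sqrt{1+x_i}\,(1+z_i)$, so $\frac12\log(np_i)\le\sigma(x_i)+(1+z_i^2)/2$. Consequently,

$$\log M_\eta\le\sigma(n)-\tfrac12\sum_i\log(np_i)+k-T_\eta/2=-\nu\log(n/k)+O(k)-T_\eta/2.\qquad\square$$

We next construct the outlying records. For $n\ge1$ and $0\le\Delta\le\Delta_0$, assign $\lceil n(\pi_0+\Delta)\rceil$ of $n$ events to type 1 and the rest to type 2. Split each total among the intervals in proportion to $p_{jl}(\eta_0)$, rounding entries up or down so that the total is preserved. Call the result $y(n,\Delta)$.

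For $\eta\in\mathcal E'$, (A.1) gives $|y_i-np_i(\eta)|\lesssim1+n(\Delta+\|\eta-\eta_0\|)/k$. In particular, the entries are bounded when $n<k$. In both cases of the definition of $R_\eta$, Lemma 1 therefore yields

$$\log M_\eta(y(n,\Delta))\ge-h(n)-C\{n\wedge k+n\Delta^2+n\|\eta-\eta_0\|^2\}.\tag{A.4}$$

**Lemma 2.** *For $\eta\in\mathcal E'$, let $H(n)=-\log\max_{N(x)=n}M_\eta(x)$.*

*(i) For each $K>0$ there is an integer $L\ge2$, independent of $k$ and $\eta$, such that $H(n')\ge h(n)+K(n\wedge k)$ whenever $n\ge1$ and $n'\ge Ln$.*

*(ii) There is a constant $C_0$ such that $H(n)\ge h(n)/C_0$ for all $n$.*

*Proof.* Adding a trial convolves a multinomial law with a probability distribution, so $H$ is nondecreasing. By Lemma 1, $H(n)\ge h(n)-C_1(n\wedge k)$.

Choose $s\in(0,1)$ with $\log(1+3/(8s))\ge K+2C_1$. If $n\le sk$, then
$$h(2n)-h(n)\ge n\log(1+\nu/(2n))\ge(K+2C_1)n,$$
so $H(2n)\ge h(n)+Kn$. If $n>sk$, then $h'(t)\ge\nu/(t+\nu)$ gives
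$$h(Ln)-h(n)\ge\nu\log\frac{Ls}{1+s}\ge(K+C_1)k$$
for large $L$, so $H(Ln)\ge h(n)+Kk$. Monotonicity proves (i).

For (ii), take the $L$ belonging to $K=1$. If $n\ge L$, then $H(n)\ge h(\lfloor n/L\rfloor)\ge h(n)/(2L)$ by concavity. If $1\le n<L$, use $\max_ip_i\le\min(C/k,1-c)$ to get $H(n)\ge H(1)\gtrsim\log k\gtrsim h(n)$. $\square$

### A.2. Distances in the model

Use the coordinates $v=(\log(\lambda/\mu),\sqrt\mu(\eta-\eta_0))$. Then $\|v\|\le\rho$, and $\rho\lesssim\|v\|$ when $\|v\|\le1$. Let $\theta_t$ be the parameter with coordinates $tv$, for $0\le t\le1$. The score in these coordinates is

$$u_\theta(x)=\Big(\frac{N-\lambda}{1+\lambda},\ \mu^{-1/2}\sum_i(x_i-Np_i)\nabla\log p_i\Big).$$

**Lemma 3.** *Let $\eta\in\mathcal E'$ and $\rho=\rho(\theta)\le K$. With constants that may also depend on $K$, for every function $\varphi$, integer $n\ge0$ and set $A$,*

$$\|u_\theta\|\lesssim1+N/\mu+\sqrt{NT_\eta/\mu},\tag{A.5}$$

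$$\sum_{N(x)=n}|\varphi|\,|f_\theta-f_0|\lesssim\frac\rho\mu e^{-cn/\mu}\sup_t\mathbb E_{\theta_t}[\varphi^2\mid N=n]^{1/2},\tag{A.6}$$

$$\sum_{x\in A}(\sqrt{f_\theta}-\sqrt{f_0})^2\lesssim\rho^2\sup_tP_{\theta_t}(A)^{1/2}.\tag{A.7}$$

*Proof.* Cauchy–Schwarz gives $\sum|x_i-Np_i|\le2\sqrt{NT_\eta}$, which proves (A.5).

Given $N=n$, the sum in $u_{\theta_t}$ consists of $n$ independent, bounded, centred vectors under $\theta_t$. Hence $\mathbb E_{\theta_t}[\|u_{\theta_t}\|^4\mid N=n]\lesssim(1+n/\mu)^4$. Also $P_{\theta_t}(N=n)\lesssim\mu^{-1}e^{-cn/\mu}$. Now apply Cauchy–Schwarz to

$$f_\theta-f_0=\int_0^1v^Tu_{\theta_t}f_{\theta_t}\,dt,\qquad\sqrt{f_\theta}-\sqrt{f_0}=\frac12\int_0^1v^Tu_{\theta_t}\sqrt{f_{\theta_t}}\,dt.$$

Powers of $1+n/\mu$ are absorbed by decreasing $c$. $\square$

**Lemma 4.** *For $\lambda>0$ and $\eta\in\mathcal E'$,*

$$\min(\rho(\theta),1)\lesssim\|f_\theta-f_0\|_*\le\mathrm{TV}(f_\theta,f_0)\lesssim\min(\rho(\theta),1).$$

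*Proof.* The last inequality follows from (A.6) with $\varphi=1$. Only the first remains.

Let $P_1(\eta),\dots,P_4(\eta)$ be the probabilities of the collapsed cells. They are $\pi_jF(b_j)$ and $\pi_j(1-F(b_j))$, where $F(b)$ is the probability of $\{t\le\tau_{\lfloor k/2\rfloor}\}$ under the density proportional to $t^{b-1}$ on $[\tau_0,\tau_k]$. The derivative $F'(b)$ is the covariance of the indicator of this event with $\log t$. By (R1) and compactness, it is at most $-c$. Therefore $\|P(\eta)-P(\eta_0)\|\asymp\|\eta-\eta_0\|$.

First suppose $\rho\le K$, and allow constants to depend on $K$. The statistics

$$U_0=N/\mu-1,\qquad U_i=\{Y_i-P_i(\eta_0)N\}/\sqrt\mu\quad(1\le i\le4)$$

have mean zero under $\theta_0$. Under $\theta$ their means are $\lambda/\mu-1$ and $\lambda\{P_i(\eta)-P_i(\eta_0)\}/\sqrt\mu$. So one of them, say $U$, has $|\mathbb E_\theta U|\ge c\rho$. Its conditional fourth moment under each $\theta_t$ is $O((1+n/\mu)^4)$, and (A.6) gives $\sum U^2|f_\theta-f_0|\lesssim\rho$. Truncating $U$ at $\pm s$ and integrating its distribution function, we obtain

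$$c\rho\le2s\|f_\theta-f_0\|_*+C\rho/s .$$

A large constant $s$ gives the claim in this case.

Next suppose $\lambda/\mu\notin[1/2,2]$. The law of $N$ is stochastically increasing in $\lambda$. Its Kolmogorov distance from the true law is thus at least its value at $\lambda=2\mu$ or $\lambda=\mu/2$. That value is at least $c$, by the preceding argument applied to $U_0$.

Finally, suppose $\lambda/\mu\in[1/2,2]$ and $\rho>K$. Since the $P_i$ sum to one, some $i$ has $d=P_i(\eta)-P_i(\eta_0)\gtrsim(K-1)/\sqrt\mu$, with a constant independent of $K$. Consider the halfspace $\{Y_i-P_i(\eta_0)N>d\mu/8\}$. By Chebyshev's inequality, its probability is at most $64/(d^2\mu)$ under $\theta_0$, and at least $P_\theta(N\ge\mu/4)-128/(d^2\mu)$ under $\theta$. The Paley–Zygmund inequality gives $P_\theta(N\ge\mu/4)\ge1/16$. Fixing $K$ large completes the proof. $\square$

## Appendix B. Proof of Theorem 1

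**a)** The definition of $\hat\theta$ gives

$$\|f_{\hat\theta}-f_0\|_*\le2\|\hat g-f_0\|_*+m^{-1/2}\le2\epsilon+2\|\hat g-g\|_*+m^{-1/2}.$$

Halfspaces of $\mathbb R^4$ have VC dimension five. Apply (M1) and Lemma 4.

**b)** We use the standard two-point argument, as in [14]. Let $f$ and $f'$ have parameters $(\mu_0,\eta_0)$ and $((1+s)\mu_0,\eta_0)$, with $0<s\le1$. For any estimate, the two truncated losses add up to at least $\log(1+s)$. By (A.7), the Hellinger distance between $f$ and $f'$ is $O(s)$.

For $s=c\epsilon$, the measure $(1-\epsilon)\max(f,f')$ has mass at most one. Any probability distribution dominating it is a contamination of both $f$ and $f'$, so one of the two risks is at least $c\epsilon$. For $s=c/\sqrt m$, the $m$-fold products of $f$ and $f'$ have total variation distance at most $1/2$. Taking $Q=f$ and $Q=f'$ respectively, one of the two risks is at least $c/\sqrt m$. $\square$

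## Appendix C. Proof of Theorem 2(a)

Let $c_0\le\Delta_0/4$ be a small constant, to be fixed at the end. Consider all $\theta$ with $\rho=\rho(\theta)\le c_0\epsilon\sqrt D$. For these,

$$\eta\in\mathcal E',\qquad\|\eta-\eta_0\|\le c_0\sqrt{D/\mu},\qquad\frac1\lambda\le\frac{1+\rho}{\mu}\le\frac{2\sqrt D}\mu\le\frac2{\sqrt\mu}.\tag{C.1}$$

Put

$$V_\theta=N_1-\pi N+\frac{\Delta_0}8\Big(1-\frac N\lambda\Big),\qquad B(n)=\frac{(n\wedge\mu)^{3/2}}\mu\quad(1\le n\le\infty).$$

We shall show that, with the stated probability, for all these $\theta$ and every nonempty level set $A$ of $f_\theta$,

$$\sum_{x\in A}V_\theta\,(\hat g-f_\theta)>0.\tag{C.2}$$

This suffices. Indeed, $w(f_\theta)=\int_0^\infty1\{w(f_\theta)>s\}\,ds$. The sets in this integral are level sets, and they are nonempty for small $s$. Thus (C.2) gives $\sum w(f_\theta)V_\theta(\hat g-f_\theta)>0$ for every $w\in\mathcal W$, contradicting (4).

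For a nonempty level set, write $n_A=\max\{1,\sup_{x\in A}N(x)\}$, which may be infinite.

**Step 1: the outliers.** Let $\mathcal N=\{1,2,4,\dots\}\cap[1,\mu]$ and $\Delta=\Delta_0\sqrt{D/\mu}$. Let $Q$ put mass $q_n=\frac18\sqrt{n/\mu}$ on $y_n=y(n,\Delta)$ for each $n\in\mathcal N$. The remaining mass, which exceeds $1/2$, goes on the empty record $0$. By (A.2), $\hat g_o\ge\epsilon Q/2$ except with probability $O(\sqrt\mu/(m\epsilon))=O(\xi)$.

We have $V_\theta(0)=\Delta_0/8$. By (C.1),

$$V_\theta(y_n)\ge n\Big(\Delta-|\pi-\pi_0|-\frac{\Delta_0}{8\lambda}\Big)\ge\frac{n\Delta}2,\qquad\text{so}\qquad q_nV_\theta(y_n)\ge\frac{\Delta_0}{16}\sqrt D\,B(n).$$

In particular, every outlier contributes positively. We claim that

$$\sum_AV_\theta\,\hat g_o\ge c_1\epsilon\sqrt D\,B(n_A),\tag{C.3}$$

with $c_1$ independent of $c_0$.

For $n\le\mu$ we have $nD/\mu\le n\wedge k$. Hence (A.4) gives $\log M_\eta(y_n)\ge-h(n)-K(n\wedge k)$ for a constant $K$. Take the corresponding $L$ from Lemma 2. Since the geometric factor in (1) decreases with $N$,

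$$f_\theta(y_n)\ge f_\theta(x)\qquad\text{whenever }N(x)\ge Ln.\tag{C.4}$$

Put $\bar n=n_A\wedge\mu$. If $\bar n\ge L$, choose $n\in\mathcal N$ with $\bar n/(2L)<n\le\bar n/L$. The set $A$ contains a record with at least $Ln$ events, so it contains $y_n$ by (C.4). This gives (C.3). If $\bar n<L$, then $\sqrt D\,B(n_A)\le L^{3/2}$. The empty record maximizes $f_\theta$ and so belongs to $A$. Its contribution is at least $\epsilon\Delta_0/32$, which again gives (C.3).

**Step 2: the clean population.** We show that, for $1\le n\le\infty$,

$$\sum_{N\le n}|V_\theta|f_0\lesssim(1+\rho)B(n),\qquad\sum_{N\le n}|V_\theta|\,|f_\theta-f_0|\lesssim\rho B(n).\tag{C.5}$$

Given $N=j$, the count $N_1$ is binomial. By (C.1), for all $t\in[0,1]$,

$$\mathbb E_{\theta_t}[V_\theta^2\mid N=j]^{1/2}\lesssim1+\sqrt j+(1+\rho)\frac j{\sqrt\mu}\lesssim(1+\rho)\sqrt{1+j}\,\big(1+\sqrt{j/\mu}\big).$$

Summing against $\mu^{-1}e^{-cj/\mu}$ proves the first bound. With (A.6), it also proves the second when $\rho\le1$.

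If $\rho>1$, use $\lambda\ge1/2$ and $\mathbb E_\theta[|V_\theta|\mid N=j]\lesssim1+\sqrt j+j/\lambda$. These give

$$\sum_{N\le n}|V_\theta|f_\theta\lesssim\frac{(n\wedge\lambda)^{3/2}}\lambda\le\max\Big(\frac\mu\lambda,\sqrt{\frac\lambda\mu}\Big)B(n)\le(1+\rho)B(n).$$

The triangle inequality then proves the second bound.

**Step 3: sampling error.** By (C.1), $V_\theta$ is a linear combination of the three fixed functions $N_1-\pi_0N$, $1$ and $N/\sqrt\mu$, with coefficients $O(\sqrt D)$. After multiplication by $1\{N\le n\}$, each has $L_2(f_0)$ norm $O((n\wedge\mu)/\sqrt\mu)$.

Let $S_n$ be the supremum of $|\sum_AV_\theta\{\hat g_c-(1-\epsilon)f_0\}|$ over our parameters $\theta$ and over level sets $A\subset\{N\le n\}$. By (M1),

$$\mathbb ES_n\lesssim\sqrt{\frac{Dk}m}\,\frac{n\wedge\mu}{\sqrt\mu}=\frac{\xi}{\sqrt{n\wedge\mu}}\,\epsilon\sqrt D\,B(n).$$

Apply Markov's inequality and sum over $n\in\mathcal N\cup\{\infty\}$. Except with probability $O(\xi/c_0)$, we have $S_n\le c_0\epsilon\sqrt D\,B(n)$ for all these $n$. The smallest such $n\ge n_A$ satisfies $B(n)\lesssim B(n_A)$.

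**Step 4: conclusion.** Decompose

$$\hat g-f_\theta=\hat g_o+\{\hat g_c-(1-\epsilon)f_0\}+(f_0-f_\theta)-\epsilon f_0.\tag{C.6}$$

By Steps 1–3, the left side of (C.2) is at least

$$\{c_1\epsilon\sqrt D-Cc_0\epsilon\sqrt D-C\rho-C\epsilon(1+\rho)\}B(n_A),$$

with $C$ independent of $c_0$. This is positive when $c_0$ is small and $D$ is large. $\square$

## Appendix D. Proof of Theorem 3(a) and (c)

Let $c_0\le\Delta_0/2$ be a small constant, and consider $\theta$ with $\rho=\rho(\theta)\le c_0$. Write $\beta=\nu\gamma$ and

$$\omega_\gamma(x)=\Big(\frac{f_\theta(x)}{f_\theta(0)}\Big)^\gamma,\qquad\varphi_1=1-\frac N\lambda,\qquad\varphi_2=\frac{N_1-\pi N}{\sqrt\mu}.$$

By (4), $\theta$ is not stationary if $\sum\omega_\gamma\varphi_j(\hat g-f_\theta)>0$ for $j=1$ or $j=2$. The weight $\omega_\gamma$ lies in $(0,1]$, is nonincreasing in $\gamma$, and equals one at $x=0$. For $\beta\le1/2$, Lemma 1 and (A.3) give

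$$\omega_\gamma(x)\lesssim(1+N/k)^{-\beta}.\tag{D.1}$$

**The contribution of the clean subjects.** The conditional $L_2$ norms of $\varphi_1$ and $\varphi_2$ given $N=n$ are $O(1+n/\mu)$ under every $\theta_t$. For $\beta\le1/2$, (A.6) and (D.1) therefore yield

$$\sum\omega_\gamma|\varphi_j|\,(|f_\theta-f_0|+\epsilon f_0)\lesssim\frac{\rho+\epsilon}\mu\sum_{n\ge0}(1+n/k)^{-\beta}e^{-cn/\mu}\lesssim(\rho+\epsilon)(k/\mu)^\beta.$$

Next, $\omega_\gamma$ is an average of indicators of level sets. Each $\varphi_j$ is a combination, with bounded coefficients, of $1$, $N/\mu$ and $(N_1-\pi_0N)/\sqrt\mu$, and these have bounded $L_2(f_0)$ norms. By (M1), except with probability $O(\xi/c_0)$, we have $|\sum\omega_\gamma\varphi_j\{\hat g_c-(1-\epsilon)f_0\}|\le c_0\epsilon$ for all $\gamma$, $j$ and $\theta$ under consideration.

On this event, (C.6) and monotonicity in $\gamma$ give, for all $\gamma\ge0$ and $0\le\beta'\le\min(\beta,1/2)$,

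$$\Big|\sum\omega_\gamma\varphi_j(\hat g-f_\theta)-\sum\omega_\gamma\varphi_j\hat g_o\Big|\le c_0\epsilon+C(\rho+\epsilon)(k/\mu)^{\beta'}.\tag{D.2}$$

**Proof of c).** By (A.2), $\sum\omega_\gamma\varphi_1\hat g_o=\hat g_o(0)\ge\epsilon/2$ except with probability $O(\xi)$. Take $\beta'=1/2$ in (D.2). If $\rho\le c_0\min(\epsilon\sqrt{\mu/k},1)$, the right side is less than $\epsilon/2$ for small $c_0$ and large $\mu/k$. So $\theta$ is not stationary.

**Proof of a).** For $\mu<4k^2$, the assertion follows from Theorem 2(a). Let $\mu\ge4k^2$, and put $\beta_*=\nu\gamma_*$. Equation (6) reads $\beta_*\mu^{\beta_*}=\nu\le\sqrt\mu/2$. Hence $\beta_*\le1/2$ and $1/\gamma_*\ge k$. We first verify that

$$\gamma_*^{\beta_*-1}\asymp(\mu/k)^{\beta_*}\asymp\Lambda.\tag{D.3}$$

Since $1/\gamma_*=\mu^{\beta_*}$, the first expression equals $(\beta_*\mu/\nu)^{\beta_*}$. The first comparison follows from $\beta_*^{\beta_*}\asymp1$. With $\alpha=\log k/\log\mu\le\beta_*$, the second expression equals $(\nu/\beta_*)^{1-\alpha}\asymp k^{1-\alpha}/\beta_*$. Finally, $z=\beta_*\log\mu$ solves $ze^z=\nu\log\mu>e$, so $z\asymp\log(k\log\mu)$. This proves (D.3).

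Let $n_*=\lceil\mu/\gamma_*\rceil$ and $y=y(n_*,\Delta_0/\sqrt\mu)$. By (1), (A.3) and (A.4),

$$\log\frac{f_\theta(y)}{f_\theta(0)}\ge-\nu\log(1+n_*/k)-C/\gamma_*.$$

Together with (D.1), this shows that

$$\omega_\gamma(y)\asymp(k\gamma_*/\mu)^\beta\qquad(0\le\gamma\le\gamma_*).\tag{D.4}$$

Moreover, $|\varphi_1(y)|\lesssim1/\gamma_*$ and $\varphi_2(y)\ge n_*(\Delta_0-c_0)/\mu\gtrsim1/\gamma_*$. By (D.3) and (D.4), there is a constant $C_2\ge1$ with $\omega_{\gamma_*}(y)|\varphi_1(y)|\le C_2$.

Let $Q$ put mass $q=1/(16C_2)$ on $y$ and mass $1-q$ on $0$. By (A.2), except with probability $O(\xi)$,

$$\hat g_o(0)\ge\epsilon/4,\qquad\epsilon q/2\le\hat g_o(y)\le2\epsilon q.$$

Suppose $\rho\le c_0\min(\epsilon\Lambda,1)$, and put $\Lambda_\gamma=\Lambda(k/\mu)^{\min(\beta,\beta_*)}$. By (D.3), $\Lambda_\gamma\gtrsim1$. With $\beta'=\min(\beta,\beta_*)$, the right side of (D.2) is thus at most

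$$C(c_0+1/\Lambda)\,\epsilon\Lambda_\gamma.\tag{D.5}$$

If $\gamma\ge\gamma_*$, then $\Lambda_\gamma\asymp1$ and $\omega_\gamma(y)\le\omega_{\gamma_*}(y)$. The empty records then dominate the first equation:

$$\sum\omega_\gamma\varphi_1\hat g_o\ge\epsilon/4-2\epsilon qC_2=\epsilon/8\gtrsim\epsilon\Lambda_\gamma.$$

If $\gamma\le\gamma_*$, use $\varphi_2(0)=0$, (D.3) and (D.4) to obtain

$$\sum\omega_\gamma\varphi_2\hat g_o\gtrsim\epsilon(k/\mu)^\beta\gamma_*^{\beta-1}\ge\epsilon(k/\mu)^\beta\gamma_*^{\beta_*-1}\asymp\epsilon\Lambda_\gamma.$$

The implicit constants do not depend on $c_0$. In either case the contribution of the outliers exceeds (D.5) for small $c_0$ and large $\Lambda$. Hence $\theta$ is not stationary for any $\gamma$. $\square$

## Appendix E. Proof of Theorems 2(b) and 3(b)

Put

$$\ell=\mu h'(\mu)=\mu\log(1+\nu/\mu),\qquad t_0=\frac{e^{-h(\mu)}}{1+\mu}.\tag{E.1}$$

Note that $1\le D\lesssim\ell\le\nu$.

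**Lemma 5.** *Let $0<\gamma\lesssim1/\ell$, and let $w(t)$ be $(t/t_0)^\gamma$ or $\min\{1,(t/t_0)^\gamma\}$. Suppose that $w(f_\theta(x))\|u_\theta(x)\|\le\Gamma$ for all $x$ and all $\|v\|\le\Delta_0$. If $\epsilon\Gamma\le c$, then for every $Q$, with probability at least $1-C/(\epsilon\sqrt m)$, the objective $\Phi_w$ has a local minimizer on $\Theta$ with $\rho\lesssim\epsilon\Gamma$.*

*Proof.* Let $\|v\|\le\Delta_0$ and $\psi_v=W(f_\theta)-W(f_0)$. Then

$$\Phi_w(\theta)-\Phi_w(\theta_0)=J(\theta)-\sum\psi_v(\hat g-f_0),\tag{E.2}$$

where, by monotonicity of $w$,

$$J(\theta)=\sum_x\int_{f_0}^{f_\theta}w(t)\Big(1-\frac{f_0}t\Big)dt\ \ge\ \sum_xw(f_0\wedge f_\theta)(\sqrt{f_\theta}-\sqrt{f_0})^2.$$

To bound this below, consider the set

$$\mathcal T=\{N\le K\mu,\ R_\eta\le KD,\ R_{\eta_0}\le KD\}.$$

Multinomial second moments and (A.1) give

$$\mathbb E_{\theta_t}[R_\eta+R_{\eta_0}\mid N=n]\lesssim n\wedge k+n\|\eta-\eta_0\|^2.$$

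The unconditional mean is therefore $O(D)$, and $P_{\theta_t}(\mathcal T^c)\lesssim1/K$. By Lemma 4, $\sum_x(\sqrt{f_\theta}-\sqrt{f_0})^2\gtrsim\|v\|^2$. By (A.7), for a large constant $K$ the same holds for the sum over $\mathcal T$.

On $\mathcal T$, Lemma 1 and the inequality $h(K\mu)\le h(\mu)+(K-1)\ell$ give $f_0\wedge f_\theta\ge t_0e^{-C\ell}$. Thus $w(f_0\wedge f_\theta)\gtrsim1$ there, and $J(\theta)\ge c_2\|v\|^2$ for a constant $c_2$.

The gradient of $\psi_v(x)$ is $w(f_\theta)u_\theta$, so $\psi_v(x)$ is $\Gamma$-Lipschitz in $v$. Put $r=4\epsilon\Gamma/c_2$, which is at most $\Delta_0$ by assumption. For $\|v\|\le r$ we have $|\sum\psi_v(g-f_0)|\le2\epsilon\Gamma r$. By (M2), $\sup_{\|v\|\le r}|\sum\psi_v(\hat g-g)|\le\epsilon\Gamma r$ except with probability $C/(\epsilon\sqrt m)$.

On this event, (E.2) is at least $c_2r^2-3\epsilon\Gamma r>0$ on the sphere $\|v\|=r$. The compact set $\Theta\cap\{\|v\|\le r\}$ contains $\theta_0$. The minimum of $\Phi_w$ over this set is therefore attained at a point with $\|v\|<r$, which is a local minimizer on $\Theta$. $\square$

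It remains to bound $\Gamma$.

**The case $k\le\mu$.** Let $0<\beta=\nu\gamma\le1/2$, so that $\gamma\le1/\ell$. Put $z=N/\mu$ and $T=T_\eta(x)$. By (1), Lemma 1 and (A.3),

$$(f_\theta/t_0)^\gamma\lesssim\Big(\frac\mu{N+k}\Big)^\beta e^{-c\gamma(z+T)}.$$

For $z>0$ we have $z^{-\beta}(z+\sqrt{zT})\le2(z+T)^{1-\beta}$. Hence (A.5) gives

$$w(f_\theta)\|u_\theta\|\lesssim\sup_xw(f_\theta(x))+\sup_{s\ge0}s^{1-\beta}e^{-c\gamma s}\lesssim\sup_xw(f_\theta(x))+\gamma^{\beta-1}.$$

For the capped weight with $\beta=1/2$, this is $O(\sqrt k)$, which proves Theorem 2(b) for $k\le\mu$.

For the power weight, it is $O((\mu/k)^\beta+\gamma^{\beta-1})$. Take $\gamma=\gamma_*$. When $\mu\ge4k^2$, the bound is $O(\Lambda)$ by (D.3). When $k\le\mu<4k^2$, we have $\beta=1/2$, and the bound is $O(\sqrt{\mu/k}+\sqrt k)=O(\sqrt k)$. This proves Theorem 3(b) for $k\le\mu$.

**The case $k>\mu$.** Use the power weight with $\gamma=\gamma_*=C_0/\ell$. Here $h(\mu)\le\ell+\mu\lesssim\ell$. Since $th'(t)$ is increasing, $h(N)\ge\ell\log(N/\mu)$ for $N\ge\mu$. Lemma 2(ii) now gives

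$$(f_\theta/t_0)^\gamma\lesssim M_\eta^\gamma\le e^{-h(N)/\ell}\lesssim(1+N/\mu)^{-1}.$$

By (A.5) and $T_\eta\le2N$, we have $\|u_\theta\|\lesssim\sqrt\mu\,(1+N/\mu)$. Hence Lemma 5 applies with $\Gamma\lesssim\sqrt\mu=\sqrt D=\Lambda$, which completes both proofs. $\square$
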